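# Observing States Exponentially Reduces the Sample Complexity of Estimating the Policy Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many rollouts are needed to estimate the gradient of a deterministic policy in a smooth system with horizon $T$, Lipschitz constant $L>1$ and small noise $\sigma$? Bastani (2020) placed the cost of finite differences between $L^{6T}\sigma^2/\epsilon^4$ and $L^{10T}\sigma^2/\epsilon^4$, up to polynomial factors. We show that $L^{6T}$ is the exact rate for algorithms that see only rewards, and that observing states reduces it to $T^4L^{4T}$ when the noise is small. Our estimator splits the return into temporal differences and differentiates each at its own scale. Lower bounds against all adaptive algorithms show that it is optimal up to constants and an additive polynomial term. This holds at every noise level once the state dimension is moderately large.

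## 1 Introduction

Unstable dynamics hurt a finite-difference estimate of the policy gradient twice. Suppose that a displacement of the state can grow by a factor $K=L^T$ during a rollout. Then the expected return $J(\theta)$ can have curvature $K^2$, so accuracy $\epsilon$ calls for a perturbation of size $\epsilon/K^2$. Meanwhile, noise of size $\sigma$ moves the return by $K\sigma$. Averaging this noise away takes $K^6\sigma^2/\epsilon^4$ rollouts.

These two effects arise at opposite ends of the rollout. The large curvature comes from late nonlinearities, and the large fluctuations come from early noise. We show that an algorithm that observes states can treat them separately, and we determine how much it can gain.

**Main results.** We work in the model of Bastani (2020). Let $m$ be the smaller of the action dimension $d_A$ and the parameter dimension $d_\Theta$. Up to additive polynomial terms, and under the dimension conditions in Section 4, the minimax sample complexities are as follows.

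- With known dynamics, $n=\Theta(K^2\min\{1,K\sigma\}^2/\epsilon^2)$.
- With only rewards observed and $d_\Theta\le d_A$, $n=\Theta(m^2K^6\sigma^2/\epsilon^4)$.
- With unknown dynamics and observed states,
$$n=\Theta\left(\frac{m^2K^4\big(T^2\sigma+\min\{K\sigma,K^2\sigma^2\}\big)^2}{\epsilon^4}\right).$$

The third is our main result. At $\sigma=K^{-2}$ it is polynomial in the horizon, whereas every algorithm that sees only rewards needs exponentially many rollouts.

**Related work.** The closest work is Bastani (2020), which analyzes three particular estimators. Its horizon factors lie between $K^2$ and $K^{10}$ for backpropagation through a known model, and between $K^6$ and $K^{10}$ for finite differences. We close both gaps and give a model-free algorithm that goes below the $K^6$ lower bound. Its third estimator, based on the policy gradient theorem, targets the gradient of a randomized policy, and its cost stays exponential as the noise vanishes. Parmas et al. (2018), Zhang et al. (2023) and Han and Yang (2026) also study the variance of particular estimators.

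Pfrommer et al. (2023) avoid exponential horizon dependence by learning local linear models and stabilizing gains. They allow measurement noise but no process noise, and they differentiate the stabilized objective. Eberhard et al. (2025) estimate Jacobians by regression in deterministic systems and propagate costates backward. We also fit costates backward, but we allow process noise and never need the costates to be accurate.

Several of our ingredients are known. These are spherical smoothing (Flaxman et al., 2005), perturbing actions to avoid the parameter dimension (Vemula et al., 2019), telescoping potentials (Ng et al., 1999), linear control variates (Gu et al., 2017), and sampling a random term of a telescoping sum (Rhee and Glynn, 2015). The factor $m^2$ in our lower bounds comes from a hypercube with one radial cutoff, as in Zhang et al. (2026). Hiding a random function behind covariates that never repeat is in the spirit of Robins and Ritov (1997). Our contributions are the multiscale estimator and the sharp joint dependence on horizon and noise.

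## 2 Preliminaries

States lie in $\mathbb R^{d_S}$ and actions in $\mathbb R^{d_A}$. From a fixed $s_0$, the system evolves by
$$s_{t+1}=f_t(s_t,a_t)+\zeta_t,$$
where the $\zeta_t$ are independent. A known family of policies $\pi_\theta$ is indexed by $\theta\in\mathbb R^{d_\Theta}$. For a horizon $T\ge3$, let
$$\hat J(\theta;\vec\zeta)=\sum_{t=0}^{T-1}R_t(s_t,\pi_\theta(s_t)),\qquad J(\theta)=\mathbb E\,\hat J(\theta;\vec\zeta).$$
The task is to estimate $\nabla J(\theta)$ at a given $\theta$. Dynamics, rewards and noise laws may vary with $t$, as they do in the hard instances of Bastani (2020).

We perturb a rollout in one of two ways.

- In *parameter mode*, there is a single index $k=0$. We run $\pi_{\theta+u}$ and set $P_0=I$.
- In *action mode*, $k\in\{0,\dots,T-1\}$. We run $\pi_\theta$, add $u$ to the action at time $k$ only, and set $P_k=\partial_\theta\pi_\theta(s_k)$.

With the noise held fixed, write $s_t^k(u)$ and $r_t^k(u)$ for the resulting states and rewards, and $s_t=s_t^k(0)$. Neither $s_k^k(u)$ nor $P_k$ depends on $u$. In both modes the chain rule gives
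$$\nabla J(\theta)=\sum_k\sum_{t=k}^{T-1}\mathbb E\big[P_k^\top\nabla r_t^k(0)\big].\tag{1}$$
Lemma D.1 justifies differentiating under the expectation. We call a pair $(k,t)$ in this sum a *level*. Norms are Euclidean or operator norms.

## 3 Policy Gradient Algorithms

**Model-based policy gradient.** Average $\nabla_\theta\hat J(\theta;\vec\zeta)$ over independent noise sequences.

**Finite-difference policy gradient.** Draw a uniformly random orthonormal basis $U_1,\dots,U_{d_\Theta}$ and form
$$\sum_{i=1}^{d_\Theta}\frac{\hat J(\theta+hU_i)-\hat J(\theta-hU_i)}{2h}\,U_i,\tag{2}$$
using a fresh rollout for each return. Average independent copies of (2).

**Multiscale policy gradient.** Use parameter mode if $d_\Theta\le d_A$ and action mode otherwise, so that $u\in\mathbb R^m$. For any vectors $\lambda_{k,t}$ with $\lambda_{k,T}=0$, define
$$D_{k,t}(u)=r_t^k(u)+\langle\lambda_{k,t+1},s_{t+1}^k(u)\rangle-\langle\lambda_{k,t},s_t^k(u)\rangle .$$
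The added terms telescope to a quantity that does not depend on $u$. Hence (1) becomes
$$\nabla J(\theta)=\sum_{(k,t)}\mathbb E\big[P_k^\top\nabla D_{k,t}(0)\big].\tag{3}$$

The algorithm takes a budget $n$, radii $h_{k,t}$, probabilities $w_{k,t}$ and bounds $B_t,G_k,M_t$. These are set in Appendix C. Below, $U$ is uniform on the unit sphere of $\mathbb R^m$ and is drawn afresh for each rollout.

1. *Fit.* For each $k$ and for $t=T-1,\dots,k$, collect $\lceil n/T^2\rceil$ new rollouts with $u=h_{k,t}U$. Choose $(\lambda_{k,t},g_{k,t},b_{k,t})$ to minimize the sum of squares of
$$e_{k,t}(u)=D_{k,t}(u)-\langle g_{k,t},u\rangle-b_{k,t},$$
subject to $\|\lambda_{k,t}\|\le B_t$ and $\|g_{k,t}\|\le G_k$. Break ties by least norm.

2. *Predict.* Average $\sum_{(k,t)}P_k^\top g_{k,t}$ over $n$ new unperturbed rollouts.

3. *Correct.* Repeat the following $n$ times. Draw a level with probability $w_{k,t}$, run a new rollout with $u=h_{k,t}U$, and record $Z_{k,t}/w_{k,t}$, where
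$$Z_{k,t}=\frac m{h_{k,t}}\operatorname{clip}_{M_t}\!\big(e_{k,t}(u)\big)\,P_k^\top U$$
and $\operatorname{clip}_M$ is the projection onto $[-M,M]$. Output the average of these records plus the result of step 2.

The radius $h_{k,t}$ contains a factor $L^{-(t-k)}$. Early terms, which carry most of the noise, are therefore probed with exponentially larger perturbations than late ones when the noise is small.

## 4 Main Results

**Sample complexity.** We compare three kinds of randomized learner. Each knows $\pi$ and the constants in the assumptions below.

- A *model-based* (MB) learner knows $f_t$ and $R_t$ and receives independent samples of $\vec\zeta$.
- A *reward-only* (RO) learner adaptively submits arbitrary policies and sees the rewards of each rollout.
- A *model-free* (MF) learner sees states and rewards, and may choose each action using everything it has seen.

**Definition 4.1.** The sample complexities $n_{\rm MB}(\epsilon)$, $n_{\rm RO}(\epsilon)$ and $n_{\rm MF}(\epsilon)$ are the least $n\ge1$ for which some learner of that kind, using $n$ samples or rollouts, has error at most $\epsilon$ with probability at least $2/3$ on every admissible instance.

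For confidence $1-\delta$ and error $3\epsilon$, take $O(\log(1/\delta))$ independent outputs and return one that is within $2\epsilon$ of more than half of them.

**Assumptions.** Fix $1<L\le\Lambda$. An instance is *admissible* if it satisfies the following quantitative form of the assumptions in Bastani (2020).

**Assumption 4.2.** The maps $\pi_\theta(s)$, $F_t(s,\theta,u)=f_t(s,\pi_\theta(s)+u)$ and $\tilde R_t(s,\theta,u)=R_t(s,\pi_\theta(s)+u)$ are jointly $C^2$. Their first and second derivatives have norm at most $\Lambda$, and $\|\partial_sF_t\|\le L$.

**Assumption 4.3.** Each coordinate of $\zeta_t$ has mean zero and is $\sigma_\zeta$-sub-Gaussian, where $\sigma_\zeta>0$.

We write
$$K=L^T,\qquad \sigma=\sigma_\zeta\sqrt{d_S},\qquad m=\min\{d_A,d_\Theta\},\qquad\phi(x)=\min\{x,x^2\}.$$
Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $L$ and $\Lambda$.

**Main theorems.** All three theorems assume $0<\epsilon\le c_0K$, where $c_0=c_0(L,\Lambda)\in(0,1]$ is sufficiently small. Since $\|\nabla J\|\lesssim K$, this is the nontrivial range up to a constant.

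**Theorem 4.4.** *If $d_S\ge2$, then*
$$n_{\rm MB}(\epsilon)\asymp1+\frac{K^2\min\{1,K\sigma\}^2}{\epsilon^2}.$$

**Theorem 4.5.** *If $d_S\ge m+1$, then*
$$\frac{m^2K^6\sigma^2}{\epsilon^4}\lesssim n_{\rm RO}(\epsilon)\lesssim d_\Theta^2\Big(1+\frac{K^6\sigma^2}{\epsilon^4}\Big).$$

**Theorem 4.6.** *Let $d=d_S+m$ and*
$$N_0=T^6d^3\log^3(Td),\qquad N_1=\frac{m^2T^4K^4\sigma^2}{\epsilon^4},\qquad N_2=\frac{m^2K^4\phi(K\sigma)^2}{\epsilon^4}.$$
*The multiscale algorithm achieves*
$$n_{\rm MF}(\epsilon)\lesssim N_0+N_1+N_2 .$$
*If $d_S\ge2m$, then, even for learners that know the reward functions,*
$$n_{\rm MF}(\epsilon)\gtrsim N_1+N_2^{\,d_S/(d_S+16)} .$$
*In particular, suppose that $d_S\ge2m$ and $N_1+N_2\ge N_0$. If either $\sigma\le T^2/K^2$ or $d_S\ge\log N_2$, then $n_{\rm MF}(\epsilon)\asymp N_1+N_2$.*

**Remark 4.7.** None of the upper bounds needs a condition on $d_S$. They also need no controllability and no lower bound on the noise covariance.

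**Remark 4.8.** The finite-difference lower bound in Bastani (2020) is stated with an additional factor $T^2$. For $d_\Theta=1$, our estimator (2) coincides with the one studied there. Theorem 4.5 thus shows that this factor should be dropped for fixed $L>1$.

**Proof strategy.** Identity (3) holds for any costates $\lambda_{k,t}$, so the regression only has to make the residuals small. Level $(k,t)$ then has curvature $L^{T-t}L^{2(t-k)}$ and noise $L^{T-t}(\sigma+\phi(L^t\sigma))$. For small $\sigma$, their product is $O(K^2\sigma)$ at every level, compared with $K^3\sigma$ for the whole return. A regression of polynomial size can leave exponentially large residuals on rare rollouts. We clip these, and use the symmetry of $U$ to show that clipping adds little bias.

For the lower bound $N_1$, we put a bump in each transition, arranged so that one rollout effectively probes only one of them. For $N_2$, the noise gives each rollout a distinct tag, and an unknown smooth function of the tag acts as fresh observation noise.

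## 5 Discussion

**Dependence on $\sigma$.** Suppose that $K\ge T^2$. After dividing by $m^2/\epsilon^4$, the leading terms are:

| Noise level | Rewards only | States observed |
|---|---|---|
| $\sigma\le T^2/K^2$ | $K^6\sigma^2$ | $T^4K^4\sigma^2$ |
| $T^2/K^2\le\sigma\le1/K$ | $K^6\sigma^2$ | $K^8\sigma^4$ |
| $\sigma\ge1/K$ | $K^6\sigma^2$ | $K^6\sigma^2$ |

In high dimension, observing states helps exactly when the amplified noise $K\sigma$ is below the scale of the nonlinearity.

**Dependence on $T$.** At fixed accuracy, polynomially many rollouts suffice up to $\sigma\approx L^{-3T}$ with rewards only, and up to $\sigma\approx L^{-2T}$ with states. By Theorem 4.4, knowing the dynamics does not improve the second threshold beyond polynomial factors.

**Dependence on the dimensions.** The model-free rate involves only the smaller of $d_A$ and $d_\Theta$, and its quadratic dependence on that dimension is necessary. A logarithmic state dimension already forces the full term $N_2$. Hence no bound that is polynomial in $d_S$ can have better exponents in that term.

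## 6 Conclusion

We have determined the leading minimax cost of policy gradient estimation under three kinds of access. Some cases remain open. The bounds of Theorem 4.6 need not match when $d_S<2m$, or when $\sigma>T^2/K^2$ and $d_S\ll\log N_2$. We have not optimized $N_0$. Our constants diverge as $L\downarrow1$, so marginally stable systems need a separate analysis.

## References

- O. Bastani. Sample complexity of estimating the policy gradient for nearly deterministic dynamical systems. *AISTATS*, 2020. arXiv:1901.08562.
- S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.
- O. Eberhard, C. Vernade and M. Muehlebach. A Pontryagin perspective on reinforcement learning. *L4DC*, 2025. arXiv:2405.18100.
- A. Flaxman, A. Kalai and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.
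- S. Gu, T. Lillicrap, Z. Ghahramani, R. Turner and S. Levine. Q-Prop: sample-efficient policy gradient with an off-policy critic. *ICLR*, 2017.
- H. Han and H. Yang. Non-uniform noise-to-signal ratio in the REINFORCE policy-gradient estimator. arXiv:2602.01460, 2026.
- T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. *RANDOM*, 2009.
- A. Ng, D. Harada and S. Russell. Policy invariance under reward transformations. *ICML*, 1999.
- P. Parmas, C. Rasmussen, J. Peters and K. Doya. PIPPS: flexible model-based policy search robust to the curse of chaos. *ICML*, 2018.
- D. Pfrommer, M. Simchowitz, T. Westenbroek, N. Matni and S. Tu. The power of learned locally linear models for nonlinear policy optimization. *ICML*, 2023. arXiv:2305.09619.
- C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.
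- J. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 1997.
- A. Vemula, W. Sun and J. A. Bagnell. Contrasting exploration in parameter and action space: a zeroth-order optimization perspective. *AISTATS*, 2019.
- H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin. Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. arXiv:2610.00276, 2026.
- S. Zhang, B. Liu, Z. Wang and T. Zhao. Model-based reparameterization policy gradient methods: theory and practical algorithms. *NeurIPS*, 2023. arXiv:2310.19927.

## A Proof of Theorem 4.4

**Preliminaries.** Let $W=\sum_{j=0}^{T-1}L^{-j}\|\zeta_j\|$. Minkowski's inequality and the sub-Gaussian moment bounds give $\|\zeta_j\|_{L^8}\lesssim\sigma$, so $\|W\|_{L^8}\lesssim\sigma$.

All our hard instances share the following features.

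- We take $\theta=0$ and $s_0=0$. The policy copies the first $m$ coordinates of $\theta$ into the action and sets the other action coordinates to zero.
- The state has a block $x\in\mathbb R^m$, and $x_1$ is half the first $m$ coordinates of $a_0$. Later actions have no effect.
- The only nonzero reward is $R_{T-1}=y_{T-1}$, where $y=\langle\mathbf e,s\rangle$ and $\mathbf e=d_S^{-1/2}(1,\dots,1)$.
- Unspecified transitions, components and noises are zero.

Assumption 4.2 then holds as soon as $\|Df_t\|\le L$ and $\|D^2f_t\|\le1$ for $t\ge1$. Unless stated otherwise, the block $x$ is orthogonal to $\mathbf e$. If $\xi\in[-1,1]$ is symmetric, then the noise $\sigma\xi\mathbf e$ satisfies Assumption 4.3 by Hoeffding's lemma. We identify $\nabla J(0)$ with its first $m$ coordinates, since the others vanish.

**Upper bound on the sample complexity.** By Lemma D.1 in parameter mode,
$$\|\nabla\hat J(\theta;\vec\zeta)-\nabla\hat J(\theta;0)\|\lesssim\sum_{t<T}L^t\min\{1,L^tW\}\lesssim K\min\{1,KW\}.$$
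One sample therefore has total variance $O(K^2\min\{1,K\sigma\}^2)$, and Chebyshev's inequality gives the bound.

**Lower bound on the sample complexity.** Use the common construction with a one-dimensional block $x$. Let $y_1=\sigma\xi$, where $\xi\in\{-1,0,1\}$ is symmetric and $\Pr[\xi\ne0]=\frac12\pm\gamma$. The transitions $f_1,\dots,f_{T-3}$ multiply $(x,y)$ by $L$. With $\rho=L^{T-3}\sigma$ and $\alpha=\min\{1,\rho\}$, let
$$y_{T-1}=\frac{\alpha^2}{20}\sin(x_{T-2}/\alpha)\cos(\pi y_{T-2}/\rho).$$
The first and second derivatives of this map have norm at most $(1+\pi)^2/20<1$.

Since $\mathbb E\cos(\pi\xi)=\mp2\gamma$, the two gradients are $\mp L^{T-3}\alpha\gamma/20$. Choose $\gamma=40\epsilon/(L^{T-3}\alpha)$, so that they equal $\mp2\epsilon$. If $\gamma>1/4$, the claimed bound follows from $n\ge1$. Otherwise, a successful learner distinguishes two noise laws whose KL divergence is $O(\gamma^2)$. Pinsker's inequality gives $n\gtrsim\gamma^{-2}$, as claimed. ∎

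## B Proof of Theorem 4.5

**Upper bound on the sample complexity.** Let $U$ and $V$ be uniform on the unit sphere and unit ball of $\mathbb R^p$. For any $C^1$ function $g$, the divergence theorem gives
$$\frac ph\,\mathbb E[g(hU)U]=\mathbb E\nabla g(hV).\tag{4}$$
Lemma D.1, applied at an arbitrary base point $\theta'$, gives $\|\nabla^2J\|\lesssim K^2$ and $|\hat J(\theta';\vec\zeta)-\hat J(\theta';0)|\lesssim KW$.

By (4), the estimator (2) has bias $O(K^2h)$. Each difference quotient is within $O(K\sigma/h+K^2h)$ of $\langle\nabla J,U_i\rangle$ in $L^2$. Thus (2) has total variance $O(d_\Theta(K\sigma/h+K^2h)^2)$. Take $h$ to be a small multiple of $\epsilon/K^2$ and average $O(d_\Theta(1+K^6\sigma^2/\epsilon^4))$ copies. Each copy costs $2d_\Theta$ rollouts.

**Lower bound on the sample complexity.** We use the bump $b_v$, the constant $\kappa$ and the density $p_*$ from Appendix E. Let $y_1=\sigma\xi$ with $\xi\sim p_*$. The transitions $f_1,\dots,f_{T-3}$ multiply $(x,y)$ by $L$, and
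$$y_{T-1}=\tfrac12y_{T-2}+b_v(x_{T-2}).$$
Choose the width $\eta$ of the bump so that $L^{T-3}\kappa\eta/2=5\epsilon$. For small $c_0$ we have $\eta\le1$, so the instance is admissible, and $\nabla J(0)=5\epsilon v$.

Each rollout reveals only one value of $b_v$, with noise $\nu\xi$ where $\nu=L^{T-3}\sigma/2$. Lemma E.3 gives $n\gtrsim m^2\nu^2/\eta^4\asymp m^2K^6\sigma^2/\epsilon^4$. ∎

## C Proof of Theorem 4.6

**Preliminaries.** Let $B_T=0$ and $B_t=\Lambda+LB_{t+1}$, so that $B_t\asymp L^{T-t}$ for $t<T$. Let $\epsilon_0=c_1\epsilon$, and define
$$\omega_t=\sigma+\phi(L^t\sigma),\qquad S=\sum_{(k,t)}L^{T-k}\sqrt{\omega_t},\qquad\eta_t=\frac{\epsilon_0\sqrt{\omega_t}}S,\qquad\nu_t=B_t(\omega_t+\eta_t^2).$$
The parameters of the algorithm are
$$w_{k,t}=\frac{L^{T-k}\sqrt{\omega_t}}S,\qquad h_{k,t}=\frac{\eta_t}{L^{t-k}},\qquad G_k=C_0L^{T-k},\qquad M_t=n^{1/3}\nu_t,$$
and $n=\lceil C_1(N_0+N_1+N_2)\rceil$. We choose $C_0$ first, then $c_1$ small, and then $C_1\ge1$ large. Implied constants up to and including (10) do not depend on $c_1$ or $C_1$. There are at most $T^2$ levels, so the algorithm uses at most $4n$ rollouts.

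In the next five steps, we fix a level $(k,t)$ and condition on the earlier fits. We drop the subscripts on $B,h,\eta,\nu,M$ and write $\ell=L^{t-k}$ and $\lambda=\lambda_{k,t+1}$. Note that $\|\lambda\|\le B_{t+1}$, $\ell h=\eta$ and $B\ell\asymp L^{T-k}$.

**Bounding the effect of the perturbation.** For $\|\mu\|\le B$, let
$$D_\mu(u)=r_t^k(u)+\langle\lambda,s_{t+1}^k(u)\rangle-\langle\mu,s_t^k(u)\rangle,$$
and let $\bar g_\mu$ be the value of $\nabla D_\mu(0)$ at zero noise. Lemma D.1 gives
$$\|\bar g_\mu\|\lesssim B\ell,\qquad\|\nabla^2D_\mu\|\lesssim B\ell^2,\qquad\|\nabla D_\mu(0)-\bar g_\mu\|\lesssim B\ell\min\{1,L^tW\}.\tag{5}$$
Choose $C_0$ so that $\|\bar g_\mu\|\le G_k$. We claim that
$$D_\mu(hU)=D_\mu(0)+h\langle\bar g_\mu,U\rangle+\Delta_\mu(U),\qquad\|\Delta_\mu(U)\|_{L^4}\lesssim\nu.\tag{6}$$
Indeed, Taylor's theorem and the inequality $\min\{1,x\}^2\le\phi(x)$ give
$$|\Delta_\mu(U)|\lesssim B\big(\eta\min\{1,L^tW\}+\eta^2\big)\lesssim B\big(\phi(L^tW)+\eta^2\big).$$
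Moreover, $\|\phi(L^tW)\|_{L^4}\le\min\{L^t\|W\|_{L^4},L^{2t}\|W\|_{L^8}^2\}\lesssim\phi(L^t\sigma)$. This proves (6).

**Bounding the best residual.** Let $H(s)=\tilde R_t(s,\theta,0)+\langle\lambda,F_t(s,\theta,0)\rangle$. Then $\|\nabla H\|\le\Lambda+LB_{t+1}=B$ and $\|\nabla^2H\|\lesssim B$. With $\bar s_t$ the noiseless state, set
$$\mu_*=\nabla H(\bar s_t),\qquad b_*=H(\bar s_t)-\langle\mu_*,\bar s_t\rangle.$$
We have $D_{\mu_*}(0)=H(s_t)-\langle\mu_*,s_t\rangle+\langle\lambda,\zeta_t\rangle$. Using both derivative bounds on $H$,
$$|D_{\mu_*}(0)-b_*|\lesssim B\big(\phi(\|s_t-\bar s_t\|)+\|\zeta_t\|\big)\le B\big(\phi(L^tW)+\|\zeta_t\|\big).$$
By (6), the feasible triple $(\mu_*,\bar g_{\mu_*},b_*)$ therefore has a residual of $L^4$ norm $O(\nu)$.

**Bounding the fitted residual.** Let $n'=\lceil n/T^2\rceil$. By Chebyshev's inequality, the residual of this triple has empirical mean square $O(\nu^2)$, except with probability $O(1/n')$. The same then holds for the minimizer $(\hat\mu,\hat g,\hat b)$. Write $e$ for its residual.

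The residual is an affine function of the observation $(r_t^k+\langle\lambda,s_{t+1}^k\rangle,s_t^k,u)\in\mathbb R^{d+1}$. Each event $\{|e|>c\}$ is thus a union of two half-spaces. By Sauer's lemma, such sets have at most $(2n'+1)^{2(d+2)}$ traces on $2n'$ points. Lemma E.1 shows that, except with probability $1/n'$,
$$\Pr[|e(hU)|>c]\le2\widehat{\Pr}[|e|>c]+O(d\log n/n')\qquad\text{for all }c\ge0.$$
Here the left side refers to a new rollout and $\widehat\Pr$ is the empirical measure. Integrating over $c^2\in[0,M^2]$ gives
$$\mathbb E\min\{e(hU)^2,M^2\}\lesssim\nu^2\Big(1+\frac{T^2d\log n}{n^{1/3}}\Big)\lesssim\nu^2.\tag{7}$$
The last step uses $n\ge N_0\ge \exp(3)$ and the fact that $n^{-1/3}\log n$ decreases in that range.

By a union bound, (7) holds at every level except with probability $O(T^4/n)$. This is at most $1/12$ for large $C_1$. From now on, we condition on fits that satisfy (7).

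**Bounding the increment of the residual.** Let $Y=e(hU)-e(0)$, with the same noise in both terms. We claim that
$$\|Y\|_{L^4}\lesssim\nu.\tag{8}$$
By (6), $Y=X+\Delta_{\hat\mu}(U)$, where $X=h\langle\bar g_{\hat\mu}-\hat g,U\rangle$. Also,
$$2X=e(hU)-e(-hU)-\Delta_{\hat\mu}(U)+\Delta_{\hat\mu}(-U).$$
The function $\min\{|\cdot|,M\}$ is subadditive and $U$ is symmetric. So (6) and (7) give $\mathbb E\min\{X^2,M^2\}\lesssim\nu^2$.

A linear function on the sphere satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$. The Paley–Zygmund inequality then gives $\Pr[X^2\ge\mathbb EX^2/2]\ge1/12$. Hence $\min\{\mathbb EX^2/2,M^2\}\lesssim\nu^2$. Since $M=n^{1/3}\nu$, for large $C_1$ this forces $\mathbb EX^2\lesssim\nu^2$. Therefore $\|X\|_{L^4}\lesssim\nu$, which proves (8).

**Bounding the bias of $Z_{k,t}$.** First ignore the clipping. Conditionally on the noise, (4) and (5) give
$$\Big\|\frac mh\mathbb E_U[e(hU)U]+\hat g-\nabla D_{k,t}(0)\Big\|\lesssim B\ell^2h\asymp L^{T-k}\eta .$$

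Next, let $\Gamma(z)=z-\operatorname{clip}_M(z)$. This function is 1-Lipschitz and vanishes on $[-M,M]$. The pair $(e(0),P_k)$ is independent of $U$, so $\mathbb E[\Gamma(e(0))P_k^\top U]=0$. Both $\Gamma(e(hU))$ and $\Gamma(e(0))$ vanish outside the event
$$\mathcal E=\{|e(hU)|>M/2\}\cup\{|Y|>M/2\}.$$
By (7) and (8), $\Pr[\mathcal E]\lesssim\nu^2/M^2=n^{-2/3}$. Hölder's inequality gives
$$\big\|\mathbb E[\Gamma(e(hU))P_k^\top U]\big\|\le\Lambda\,\mathbb E[|Y|\mathbf 1_{\mathcal E}]\lesssim\nu\Pr[\mathcal E]^{3/4}\lesssim\frac\nu{\sqrt n}.$$
Combining these bounds, and using (7) for the second moment, we obtain
$$\big\|\mathbb E\big[Z_{k,t}+P_k^\top g_{k,t}-P_k^\top\nabla D_{k,t}(0)\big]\big\|\lesssim L^{T-k}\eta_t+\frac{m\nu_t}{h_{k,t}\sqrt n},\qquad\mathbb E\|Z_{k,t}\|^2\lesssim\Big(\frac{m\nu_t}{h_{k,t}}\Big)^2.\tag{9}$$

**Upper bound on the sample complexity.** Our choice of parameters gives
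$$\sum_{(k,t)}L^{T-k}\eta_t=\epsilon_0,\qquad\frac{m\nu_t}{h_{k,t}}\asymp w_{k,t}Q,\qquad\text{where }Q=m\Big(\frac{S^2}{\epsilon_0}+\epsilon_0\Big).$$
By (3) and (9), the output $\hat D$ has bias $O(\epsilon_0+Q/\sqrt n)$. Each record in step 3 has second moment $\sum_{(k,t)}\mathbb E\|Z_{k,t}\|^2/w_{k,t}\lesssim Q^2$.

In step 2, $P_k$ differs from its noiseless value by at most $\Lambda L^kW$. So $\sum_{(k,t)}P_k^\top g_{k,t}$ differs from a constant by at most $\sum_{(k,t)}\Lambda L^kWG_k\lesssim T^2KW$. Altogether,
$$\|\hat D-\nabla J(\theta)\|_{L^2}\lesssim\epsilon_0+\frac{Q+T^2K\sigma}{\sqrt n}.\tag{10}$$

Fix $c_1$ so that the first term contributes at most $\epsilon/4$. Since $\phi(ax)\le a\phi(x)$ for $a\le1$, summing geometric series gives
$$S\lesssim K\big(T\sqrt\sigma+\sqrt{\phi(K\sigma)}\big).$$
Thus $Q^2\lesssim\epsilon^2(N_1+N_2+m^2)$. We also have $m^2\le N_0$, and $T^4K^2\sigma^2\le\epsilon^2N_1$ because $\epsilon\le K$. For large $C_1$, the error in (10) is therefore at most $\epsilon/2$. By Markov's inequality, the total failure probability is at most $\frac1{12}+\frac14=\frac13$.

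**Lower bound of order $N_1$.** Let $\beta=L-(L-1)/(2T)$. Then $\beta\ge(L+1)/2$, and Bernoulli's inequality gives $K/2\le\beta^T\le K$. Use the common construction of Appendix A with $y_1=0$ and
$$x_{t+1}=\beta x_t,\qquad y_{t+1}=\beta y_t+b_v(x_t)+\sigma\xi_t\qquad(1\le t\le T-2),$$
where the $\xi_t\sim p_*$ are independent. Each transition contributes equally to the gradient, and
$$\nabla J(0)=\tfrac12(T-2)\beta^{T-3}\kappa\eta\,v.$$
Choose the width $\eta\asymp\epsilon/(TK)$ so that this equals $5\epsilon v$. For small $c_0$ we have $\eta\le(L-1)/T$. Then $\|Df_t\|\le\beta+\eta/2\le L$, so the instance is admissible.

Given $x_1$, observing a rollout is equivalent to observing $b_v(\beta^{t-1}x_1)+\sigma\xi_t$ for $1\le t\le T-2$. Lemma E.3 gives $n\gtrsim m^2\sigma^2/\eta^4\asymp N_1$.

**Lower bound in terms of $N_2$.** We may assume $N_2\ge1$. Let $d'=d_S-m\ge d_S/2$, and let $q\ge1$ be a real number chosen below.

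Take a maximal symmetric set $\mathcal C\subset[-1,1]^{d'}$ that contains $0$ and has pairwise distances at least $\sqrt{d'}/(3q)$. Balls of that radius around $\mathcal C$ cover the cube, since otherwise an uncovered point and its negative could be added. Each ball has volume at most $(\sqrt{2\pi e}/(3q))^{d'}\le(2/q)^{d'}$. Hence $|\mathcal C|\ge q^{d'}$.

In this instance, $x$ consists of the first $m$ state coordinates and $z$ of the remaining $d'$. The only noise is $z_1=\sigma_\zeta c$, where the *tag* $c$ is uniform on $\mathcal C$. Its coordinates are symmetric and bounded by $\sigma_\zeta$, so Assumption 4.3 holds. The transitions $f_1,\dots,f_{T-3}$ multiply $(x,z)$ by $L$. With $\chi$ the cutoff from Appendix E, let
$$\varrho=\frac{L^{T-3}\sigma_\zeta\sqrt{d'}}{6q},\qquad\nu=\kappa\phi(\varrho),$$
$$f_{T-2}(x,z)=\Big[b_v(x)+\nu\sum_{c\in\mathcal C}\xi_c\,\chi\Big(\frac{z-L^{T-3}\sigma_\zeta c}\varrho\Big)\Big]\mathbf e,$$
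where $\xi_c\in[-1,1]$. Choose the width $\eta\le1$ of $b_v$ as in Appendix B.

The bumps in the sum have disjoint interiors, and $\phi(\varrho)$ is at most both $\varrho$ and $\varrho^2$. So the first and second derivatives of $f_{T-2}$ have norm at most one. For every choice of $(\xi_c)$, the instance is admissible and $\nabla J(0)=5\epsilon v$. Since $\varrho\gtrsim K\sigma/q$, we have $\nu\gtrsim\phi(K\sigma)/q^2$.

Now draw $v$ uniformly and draw the $\xi_c$ independently from $p_*$. A learner that succeeds on every instance succeeds with probability at least $2/3$ under this prior. A rollout reveals its tag $c$ and the value $b_v(x_{T-2})+\nu\xi_c$. Until a tag repeats, this experiment can be coupled exactly with one that uses a fresh $\xi\sim p_*$ in each rollout.

A repeat has probability at most $n^2/(2|\mathcal C|)$, which is at most $1/18$ if $n\le q^{d'/2}/3$. In that case the learner succeeds with probability at least $\frac23-\frac1{18}>0.6$ in the experiment with fresh noise. There the tags are independent of everything else, so Lemma E.3 applies. We conclude that
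$$n\gtrsim\min\{q^{d'/2},\,m^2\nu^2/\eta^4\}\gtrsim\min\{q^{d'/2},\,N_2/q^4\}.$$
Taking $q=N_2^{2/(d'+8)}$ gives $n\gtrsim N_2^{d'/(d'+8)}\ge N_2^{d_S/(d_S+16)}$.

Finally, if $\sigma\le T^2/K^2$, then $N_2\le N_1$. If $d_S\ge\log N_2$, then $N_2^{d_S/(d_S+16)}\ge \exp(-16)N_2$. This proves the last assertion of the theorem. ∎

## D Bounds on Lipschitz Constants

**Lemma D.1.** *In either mode, let $X_t$ denote $s_t^k$ or $r_t^k$, where $t\ge k$. Let a bar denote evaluation at zero noise. Then $\|s_t-\bar s_t\|\le L^tW$, and for all $u$,*
$$\|DX_t(u)\|\lesssim L^{t-k},\qquad\|D^2X_t(u)\|\lesssim L^{2(t-k)},\qquad\|DX_t(0)-D\bar X_t(0)\|\lesssim L^{t-k}\min\{1,L^tW\}.$$

*Proof.* The first bound follows from $\|s_{t+1}-\bar s_{t+1}\|\le L\|s_t-\bar s_t\|+\|\zeta_t\|$.

For the states, let $A_t$, $A'_t$ and $A''_t$ denote the three norms in the display. All three vanish at $t=k$. The chain rule and Assumption 4.2 give
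$$A_{t+1}\le LA_t+\Lambda,\qquad A'_{t+1}\le LA'_t+\Lambda(1+A_t)^2,\qquad A''_{t+1}\le LA''_t+\Lambda L^tW\big(1+\|D\bar s^k_t(0)\|\big).$$
Since $L>1$, we get $A_t\lesssim L^{t-k}$, and then
$$A'_t\lesssim\sum_{j=k}^{t-1}L^{t-j}L^{2(j-k)}\lesssim L^{2(t-k)},\qquad A''_t\lesssim\sum_{j=k}^{t-1}L^{t-j}L^jWL^{j-k}\lesssim L^{t-k}L^tW.$$
The triangle inequality also gives $A''_t\lesssim L^{t-k}$. The bounds for the rewards follow from one application of the same inequalities, with $\tilde R_t$ in place of $F_t$ and $\Lambda$ in place of the leading factor $L$. ∎

## E Technical Lemmas

**Lemma E.1** (Relative deviations). *Let $\mathcal A$ be a class of sets with at most $\Pi$ traces on any $2n$ points. Let $\hat P$ be the empirical measure of $n$ independent samples from $P$. With probability at least $1-\delta$,*
$$P(A)\le2\hat P(A)+\frac{4\log(4\Pi/\delta)}n\qquad\text{for all }A\in\mathcal A.$$

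*Proof.* The Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1) states that, with this probability, $P(A)-\hat P(A)\le2\sqrt{P(A)\log(4\Pi/\delta)/n}$ for all $A$. Now use $2\sqrt{ab}\le a/2+2b$. ∎

The next lemma is a form of the known subadditivity of Hellinger distance (cf. Jayram, 2009). We include a short proof.

**Lemma E.2.** *Let $P$ and $Q$ be laws of a finite sequence, with conditional densities $p_i$ and $q_i$ given the past. Let $H_i^2=\int(\sqrt{p_i}-\sqrt{q_i})^2$ and $\alpha=\mathbb E_P\sum_iH_i^2$. Then $\operatorname{TV}(P,Q)\le11\sqrt\alpha$.*

*Proof.* Under $P$, the variable $X_i=\sqrt{q_i/p_i}-1$ has conditional mean $-H_i^2/2$ and conditional second moment at most $H_i^2$. By orthogonality of martingale differences, $\mathbb E|\sum_iX_i|\le\sqrt\alpha+\alpha/2$.

Let $\Sigma=|\sum_iX_i|+4\sum_iX_i^2$. If $\sum_iX_i^2\le1/4$, then $\log(1+X_i)\ge X_i-X_i^2$ for every $i$, so $1-\prod_i(1+X_i)^2\le2\Sigma$. Otherwise $\Sigma>1$, and the same inequality is trivial. Hence
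$$\operatorname{TV}(P,Q)=\mathbb E_P\Big(1-\prod_i(1+X_i)^2\Big)_+\le2\sqrt\alpha+9\alpha.$$
This proves the claim for $\alpha\le1$, and the claim is trivial for $\alpha>1$. ∎

Fix a smooth $\psi:\mathbb R\to[0,1]$ with $\psi(0)=1$ that vanishes outside $(-1,1)$. Let $\chi(x)=\psi(\|x\|^2)$. Choose $\kappa\in(0,1]$, independent of the dimension, so that $\kappa\chi$ and $\kappa\langle v,\cdot\rangle\chi$ have first and second derivatives of norm at most $1/2$ for all unit vectors $v$. For a width $\eta>0$, define
$$b_v(x)=\kappa\eta\langle v,x\rangle\chi(x/\eta).$$
Then $\nabla b_v(0)=\kappa\eta v$, $\|\nabla b_v\|\le\eta/2$ and $\|\nabla^2b_v\|\le1/2$. Let $p_*(\xi)=\cos^2(\pi\xi/2)$ on $[-1,1]$, which is a symmetric probability density.

**Lemma E.3.** *Let $\beta\ge(L+1)/2$ and $\nu>0$, and let $v$ be uniform on $\{\pm m^{-1/2}\}^m$. In each of $n$ rounds, a learner adaptively chooses $x\in\mathbb R^m$ and observes $b_v(\beta^ix)+\nu\xi_i$ for $0\le i\le T-3$, with fresh independent $\xi_i\sim p_*$. If its output satisfies $\Pr[\|\hat v-v\|\le1/5]\ge0.6$, then $n\gtrsim m^2\nu^2/\eta^4$.*

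*Proof.* The function $\sqrt{p_*}$ is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2/4$. So shifting the law of $\nu\xi$ by $a$ gives $H^2\le\pi^2a^2/(4\nu^2)$.

Let $v^j$ be $v$ with coordinate $j$ flipped. For every $x$,
$$\sum_{j=1}^m\sum_i\big(b_v(\beta^ix)-b_{v^j}(\beta^ix)\big)^2\le\frac{4\eta^2}m\sum_i\|\beta^ix\|^2\,\mathbf 1\{\|\beta^ix\|\le\eta\}\le\frac{4\eta^4}{m(1-\beta^{-2})}.$$
This bound does not grow with $T$. Let $P_v$ be the law of the learner's random seed and observations. Lemma E.2 and Jensen's inequality give
$$\tau:=\mathbb E_v\,\frac1m\sum_{j=1}^m\operatorname{TV}(P_v,P_{v^j})\lesssim\sqrt{\frac{n\eta^4}{m^2\nu^2}}.$$

Pairing $v$ with $v^j$, as in Assouad's lemma, shows that the expected fraction of incorrect signs in $\hat v$ is at least $(1-\tau)/2$. When $\|\hat v-v\|\le1/5$, this fraction is at most $1/25$. Its expectation is therefore at most $0.4+0.04$. Thus $\tau\ge0.12$, and the claim follows. ∎
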